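# How Far Does CAPPA Travel? Exponentially Long Proximal Flows for Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Continuous-time Accelerated Proximal Point Algorithm (CAPPA) speeds up the proximal flow for $\ell_1$-minimization by rescaling time, which leaves the length of its trajectories unchanged. This paper shows that, in dimension $N$, the worst-case ratio of this length to the initial error is $2^{\Theta(N)}$. The lower bound holds from the zero initial condition, with a unique sparse solution and an arbitrarily small restricted isometry constant. Consequently, no choice of gains yields a polynomial settling time at bounded speed. In contrast, under restricted isometry the ratio falls to $O(\sqrt{M+\log N})$ for $M$ measurements, once the regularization parameter is at least twice the largest noise correlation. The main tool is a linear program with $O(n)$ constraints whose value function has a bounded steepest descent path of length at least $2^n$.

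## I. Introduction

Sparse recovery (SR) seeks a vector $x\in\mathbb R^N$ with at most $s$ nonzero entries from measurements $y=\Phi x+\epsilon$, where $\Phi\in\mathbb R^{M\times N}$ and $\epsilon$ is noise. The usual estimate is a solution $x^*$ of

$$\min_{x\in\mathbb R^N}\ P(x):=\tfrac12\|y-\Phi x\|^2+\lambda\|x\|_1,\qquad\lambda>0.\tag{P}$$

Several dynamical systems have been designed to solve (P) on analog hardware, notably the Locally Competitive Algorithm (LCA) [2]. Garg and Baranwal [1] introduced CAPPA, which multiplies the proximal flow by a state-dependent gain, with the aim of fixed-time convergence under the restricted isometry property (RIP). More recently, a Newton-type flow with prescribed settling time was given in [3].

A scalar gain changes the speed along a curve but not the curve itself. Larger gains can cure slow motion, but a circuit with limited slew rate still needs time proportional to the distance traveled. Length is also the measure under which analog and digital polynomial time agree [4]. We therefore ask: *how long can a trajectory of CAPPA be, and does RIP keep it short?*

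Relative to the initial error, convex gradient trajectories have length at most $2^{O(N\log N)}$ [5]. Proximal gradient sequences share the self-contractedness behind this bound [6]. For quadratic objectives, and for separable ones, the worst case is only $\Theta(\sqrt N)$ [7]. The objective in (P) is the sum of one function of each kind, and $\Omega(\sqrt N)$ is the best lower bound we know for it.

As far as we recall, exponential examples for unrestricted convex functions have been announced informally by Bubeck and collaborators, and we claim no credit for that statement. In that setting one may draw a curve and fit a function to it [8], whereas (P) has only $N$ nonsmooth terms. For problems of small size, exponential lower bounds are known for the number of segments of the regularization path [9] and the total curvature of the central path [10]. Neither implies a large length.

In this paper, we show that the worst-case length for (P) is exponential. Lemma 1 collects energy estimates, and Lemma 2 supplies RIP matrices. Theorem 1 constructs an exponentially long descent path from linearly many inequalities. Theorem 2, our main result, turns it into an SR instance satisfying RIP. Theorem 3 gives an exponential upper bound for all instances and a condition under which trajectories are short.

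## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbf 1$ for the all-ones vector. Fix $\eta>0$ and put

$$Q=\Phi^\intercal\Phi,\qquad F(x)=Qx-\Phi^\intercal y,\qquad H=I+\eta Q,\qquad \|x\|_H^2=\langle x,Hx\rangle.$$

The letter $C$ denotes constants depending only on $\eta\|\Phi\|^2$. A matrix has *nonnegative rank at most $m$* if its entries can be written as $\langle a_k,b_j\rangle$ with $a_k,b_j\in\mathbb R^m_+$. This rank is subadditive.

### B. Length of a trajectory

Let $z(x)=\operatorname{prox}_{\eta\lambda\|\cdot\|_1}(x-\eta F(x))$ and $r(x)=x-z(x)$, so that

$$r(x)-\eta F(x)\in\eta\lambda\,\partial\|z(x)\|_1.\tag{1}$$

The map $r$ is Lipschitz and vanishes exactly at the solutions of (P). The proximal dynamical system (PDS) is $\dot x=-r(x)$, and CAPPA is

$$\dot x=-\big(\kappa_1\|r\|^{\alpha_1-1}+\kappa_2\|r\|^{\alpha_2-1}\big)\,r,\qquad \kappa_1,\kappa_2>0,\quad 0<\alpha_1<1<\alpha_2.$$

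The two systems have the same orbits. The orbit from $x_0$ has length

$$\ell(x_0)=\int_0^\infty\|r(x(t))\|\,dt,$$

where, here and below, $x(t)$ solves the PDS.

### C. Energy estimates

The following lemma uses Lyapunov arguments of a standard type; see, e.g., [11].

**Lemma 1.** *Let $x^*$ solve (P) and let $R=\|x_0-x^*\|$. Along the PDS,*

$$\|x-x^*\|+(1+t)\|r\|\le CR,\qquad \eta t\,(P(z)-P(x^*))\le CR^2,\tag{2}$$

$$\int_0^\infty\big(t\|r\|^2+(1+t^2)\|\dot r\|^2+\eta t^2\|\Phi r\|^2\big)\,dt\le CR^2.\tag{3}$$

*In particular, for every measurable $\mathcal W\subset(0,\infty)$,*

$$\int_{\mathcal W}\|r\|\,dt\le CR\Big(\int_{\mathcal W}\frac{dt}t\Big)^{1/2}.\tag{4}$$

*Proof.* By (1) and monotonicity of the subdifferential,

$$\langle r(x)-r(x'),H(x-x')\rangle\ge\|r(x)-r(x')\|^2+\eta\|\Phi(x-x')\|^2.$$

Put $h=x-x^*$. The choice $x'=x^*$ gives $\|r\|\le\|Hh\|$ and $\frac12\frac d{dt}\|h\|_H^2\le-\|r\|^2$. Thus $\|h\|+\|r\|\le CR$ and $\int\|r\|^2\le CR^2$. Letting $x'$ approach $x$ along the trajectory gives, almost everywhere,

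$$\tfrac12\tfrac d{dt}\|r\|_H^2\le-\|\dot r\|^2-\eta\|\Phi r\|^2.\tag{5}$$

Let $\mathcal E=\eta(P(z)-P(x^*))+\|r\|^2$. Since $r-\eta Qr\in\eta\,\partial P(z)$ and $\dot z=-r-\dot r$,

$$\dot{\mathcal E}=-\|r\|^2+\eta\|\Phi r\|^2+\langle Hr,\dot r\rangle\le-\|r\|^2.$$

Convexity gives

$$\mathcal E\le\langle r-\eta Qr,h-r\rangle+\|r\|^2=-\tfrac12\tfrac d{dt}\langle h,(I-\eta Q)h\rangle+\eta\|\Phi r\|^2.$$

Hence $\int\mathcal E\le CR^2$, and this integral bounds both $t\mathcal E(t)$ and $\int t\|r\|^2$. Since $\|r\|_H$ is nonincreasing, $t\|r\|\le CR$ follows. Multiplying (5) by $1+t^2$ and integrating by parts completes (3). Finally, (4) follows from (3) by the Cauchy–Schwarz inequality. ∎

### D. Restricted isometry property

The RIP constant $\delta_k$ is the least $\delta$ such that $\big|\|\Phi x\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $k$-sparse $x$.

**Lemma 2.** *For $\beta,\theta\in(0,1)$ there is an integer $C_0$ such that, whenever $s\ge1$ and $d\ge C_0s$:*

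*(i) $\mathbb R^d$ has an $s$-dimensional subspace containing $\mathbf 1$, onto which every $400s$-sparse unit vector has a projection of norm at most $\beta$;*

*(ii) some matrix with $d$ columns and at most $\theta d/2$ rows has $\delta_{400s}\le\beta$.*

*Proof.* Let $A$ be an $a\times b$ matrix of independent random signs. By [12, Theorem 5.39], with probability at least $1-2e^{-c't^2}$, all unit vectors $v$ satisfy $\big|\|Av\|-\sqrt a\big|\le C'\sqrt b+t$. Here $c',C'$ are absolute constants. Take $t^2$ to be a large multiple of $s\log(ed/s)$, which permits a union bound over all sets of $400s$ indices.

For (i), apply this to a $d\times s$ matrix and its submatrices with $400s$ rows. Each unit vector of the column space then has norm $O(\sqrt{(s/d)\log(ed/s)})$ on any $400s$ coordinates, which gives the projection bound by duality. Changing the signs of rows makes the first column $\mathbf 1$. For (ii), apply it to the submatrices with $400s$ columns of a $\lfloor\theta d/2\rfloor\times d$ matrix, and normalize. ∎

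## III. Length of CAPPA Trajectories

### A. A long polygon with few constraints

We first state the geometric result on which the lower bound rests.

**Theorem 1.** *There is an absolute integer constant $C_1$ with the following property. For every $n\ge1$ there exist $D,m$ with $D+m=C_1n$, points $0=v_0,v_1,\dots,v_K\in\mathbb R^D$, vectors $a_k,b_j\in\mathbb R^m_+$, and numbers $h_k>0$ and $c_0>\dots>c_K$ such that*

$$\|v_j\|\le3,\qquad\sum_{k=1}^K\|v_k-v_{k-1}\|\ge2^n,$$

*and, for $1\le k\le K$ and $0\le j\le K$,*

$$\frac{\langle v_k-v_{k-1},v_j-v_k\rangle}{h_k}+c_j-c_k=\langle a_k,b_j\rangle,\qquad\langle a_k,b_{k-1}\rangle=\langle a_k,b_k\rangle=0.\tag{6}$$

The proof is given in Appendix A.

**Remark 1.** Let $\varphi(v)$ be the minimum of $c$ over the triples $(v,b,c)$ in the affine hull of the $(v_j,b_j,c_j)$, subject to $b\ge0$. This is a linear program with $m$ inequalities. Identity (6) extends to the affine hull and shows that $-(v_k-v_{k-1})/h_k\in\partial\varphi$ on $[v_{k-1},v_k]$. The polygon is therefore a steepest descent path of $\varphi$. Passing from a nonnegative factorization to a linear program is Yannakakis's idea [13].

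### B. Exponentially long trajectories under RIP

**Theorem 2.** *For all $\delta,\theta\in(0,1)$ there is $c>0$ such that, for all sufficiently large $N$ and every $\eta>0$, some instance of (P) with $M\le\theta N$ and some $s\ge cN$ satisfy:*

*(i) $\delta_{400s}\le\delta$;*

*(ii) the solution $x^*$ is unique and $s$-sparse, with $\|x^*\|=1$;*

*(iii) the noise $\epsilon=y-\Phi x^*$ has $\|\epsilon\|\le\delta$ and $\|\Phi^\intercal\epsilon\|_\infty=\lambda$;*

*(iv) $\ell(0)\ge2^{cN}$.*

*Proof.* We place the polygon in the nonnegative orthant, where the $\ell_1$-norm enforces the constraints $b\ge0$. Two small parameters are chosen, first $\gamma$ and then $\lambda$. Constants in $O(\gamma)$ are independent of both. Constants in bounds involving powers of $\lambda$ may depend on $\gamma$.

*Step 1: Embedding.* Take the data of Theorem 1. By rescaling the factors, assume $\|a_k\|_\infty\le1$. Increase $D$ by two and rotate, so that all $v_j$ are orthogonal to $\mathbf 1$ and to a unit vector $\nu\perp\mathbf 1$. Put

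$$s=D+m+1,\qquad\beta=\delta/2,\qquad d=C_0s.$$

Let $U$ map $\mathbb R^s=\mathbb R^D\times\mathbb R^m\times\mathbb R$ isometrically onto the subspace of Lemma 2(i), with $U(\nu,0,0)=\mathbf 1/\sqrt d$. Define the isometry

$$E\xi=\big(\beta\xi;\ \sqrt{1-\beta^2}\,U\xi\big)\in\mathbb R^{s+d}.$$

With $\bar v=7\sqrt d\,\nu-v_K$ and $A=3+\|\bar v\|/\beta^2$, set

$$\xi_j=\big(v_j+\bar v,\ \gamma(b_j-b_K),\ \gamma(c_j-c_K)\big),\qquad\xi^*=\big(A\mathbf 1-\bar v/\beta^2,\ \gamma b_K,\ 0\big),$$

$$x^*=(\beta\xi^*;0),\qquad X_j=x^*+E\xi_j.$$

The vector $x^*$ is nonzero, nonnegative and $s$-sparse. For small $\gamma$, we have $\|x^*\|\le C_2s$, where $C_2$ depends only on $\delta,\theta$. The two blocks of $X_j$ are

$$\beta\big(A\mathbf 1-(\beta^{-2}-1)\bar v+v_j,\ \gamma b_j,\ \gamma(c_j-c_K)\big),\qquad\sqrt{1-\beta^2}\,\big(7\cdot\mathbf 1+U(\xi_j-\xi_K)\big).$$

Both are nonnegative for small $\gamma$, since $\|\xi_j-\xi_K\|\le6+O(\gamma)$.

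Let $\Pi$ be the orthogonal projector onto $\mathcal L=\operatorname{span}\{E\xi_j\}$. We have $E^\intercal X_0=(\beta^2A\mathbf 1,0,0)+O(\gamma)$ and $E(\mathbf 1,0,0)\perp\mathcal L$. Therefore

$$\|\Pi X_0\|=O(\gamma).\tag{7}$$

Define

$$p=\mathbf 1-(0,0,1;0),\qquad p_k=\mathbf 1-(0,a_k,0;0),\qquad\Delta_k=E(v_k-v_{k-1},0,0).$$

Then $p\in\partial\|x^*\|_1$. By the second part of (6), $p_k\in\partial\|q\|_1$ for every $q\in[X_{k-1},X_k]$. By the first part,

$$\langle p_k-p,E\xi_j\rangle=\beta\gamma\big(c_j-c_K-\langle a_k,b_j-b_K\rangle\big)=-\frac{\beta\gamma}{h_k}\langle\Delta_k,E\xi_j\rangle.$$

Hence

$$\pi_k:=p_k-p+\beta\gamma\Delta_k/h_k\ \perp\ \mathcal L.\tag{8}$$

*Step 2: The instance.* For $\lambda<1$, let

$$\Phi=I-\Pi+\lambda^{3/4}\Pi,\qquad y=\Phi x^*+\lambda\Phi^{-1}p.$$

Then $F(x)=Q(x-x^*)-\lambda p$ and $Q\succ0$, so $x^*$ is the unique solution. Also $\|\Phi^\intercal\epsilon\|_\infty=\lambda$ and $\|\epsilon\|\le\lambda^{1/4}\|p\|$. Every $400s$-sparse vector $u$ satisfies $\|\Pi u\|^2\le\|E^\intercal u\|^2\le2\beta^2\|u\|^2$, which proves (i).

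*Step 3: Following the polygon.* By (1), as $\lambda\to0$ the field $-r$ converges locally uniformly to $-\eta(I-\Pi)(x-x^*)$. The flow of this limit, started at zero, tends to $x^*-\Pi x^*=X_0-\Pi X_0$. By (7) and continuous dependence, there is $t_0$ such that $\|x(t_0)-X_0\|=O(\gamma)$ for all small $\lambda$.

Let $q(t)$ start from $X_0$ at time $t_0$ and traverse each $[X_{k-1},X_k]$ uniformly in time $h_k/(\eta\lambda\beta\gamma)$. The total duration is $O(1/\lambda)$. By (8), on the $k$th segment,

$$\dot q=\eta\lambda(\pi_k+p-p_k)+\omega,\qquad\text{where}\quad\int\|\omega\|\,dt=\sum_k\|X_k-X_{k-1}-\Delta_k\|=O(\gamma).$$

Put $e=x-q$ and $\tilde\omega=\omega+\eta\lambda^{3/2}(q-x^*)$. Both $\dot q$ and $\tilde\omega$ are $O(\lambda)$ pointwise, and $\int\|\tilde\omega\|=O(\gamma)+O(\sqrt\lambda)$.

By (1) and monotonicity, $\langle r-\eta F(x)-\eta\lambda p_k,\ z-q\rangle\ge0$. Since $q-x^*\in\mathcal L$, this reads

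$$\langle\dot e+\eta Qe+\eta\lambda\pi_k+\tilde\omega,\ e+\dot e+\dot q\rangle\le0.$$

Moreover, $\langle\pi_k,e\rangle=\langle\pi_k,\Phi e\rangle$ by (8). Expanding gives

$$\tfrac12\tfrac d{dt}\|e\|_H^2+\|\dot e\|^2+\eta\|\Phi e\|^2\le\|\tilde\omega\|\|e\|+O(\lambda)\big(\|\dot e\|+\|\Phi e\|\big)+O(\lambda^2).$$

By Young's inequality, $\frac12\frac d{dt}\|e\|_H^2\le\|\tilde\omega\|\|e\|_H+O(\lambda^2)$. The maximum $\bar e$ of $\|e\|_H$ during the traversal thus satisfies

$$\bar e^2\le O(\gamma^2)+\big(O(\gamma)+O(\sqrt\lambda)\big)\bar e+O(\lambda).$$

So $\bar e=O(\gamma)$ for small $\lambda$. Since $K$ does not depend on $\gamma$, we can arrange that

$$\ell(0)\ge\sum_k\|X_k-X_{k-1}\|-2K\bar e\ge2^{n-1}.$$

*Step 4: Normalization.* Dividing $y$ and $\lambda$ by $\|x^*\|$ divides the solution and the trajectory by the same number. The length is then at least $2^{n-1}/(C_2s)$.

Given $N$, choose the largest $n$ with $s+d\le\theta N/2$. Both $n$ and $s$ are then of order $N$. Take the direct sum of $\Phi$ with a matrix from Lemma 2(ii) having $N-s-d$ columns, and extend $y$ by zeros. The new coordinates vanish in the solution and along the trajectory, RIP is preserved, and $M\le\theta N$. ∎

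**Remark 2.** On these instances, any time rescaling of the PDS with speed at most $V$ needs time at least $2^{cN}/V$ to settle. RIP of order proportional to $N$ bounds $\|\Phi\|$, so by (2), CAPPA with fixed parameters has speed bounded independently of $N$. Its settling time is therefore exponential.

The proof of [1, Theorem 2] would instead give a bound independent of $N$. It applies an estimate for $s$-sparse vectors along the whole trajectory, which need not remain sparse.

**Remark 3.** For $\eta=1$, the variable $u=x-F(x)$ solves the LCA equation $\dot u=-u+a-F(a)$, where $a=\operatorname{prox}_{\lambda\|\cdot\|_1}(u)$. In Step 3, $u-q=(I-Q)e+O(\lambda)$. Thus the LCA started from $u(0)=\Phi^\intercal y$ also has exponentially long trajectories.

### C. Upper bounds

**Theorem 3.** *Let $x^*$ solve (P), let $x_0\in\mathbb R^N$, and put $R=\|x_0-x^*\|$.*

*(i) For every instance, $\ell(x_0)\le CN3^{N/2}R$.*

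*(ii) Suppose $y=\Phi x^\natural+\epsilon$ with $x^\natural$ $s$-sparse, $\delta_{400s}\le1/2$, and $\lambda\ge2\|\Phi^\intercal\epsilon\|_\infty$. Let $\chi$ be the ratio of the largest to the smallest nonzero singular value of $\Phi$. Then*

$$\ell(x_0)\le CR\sqrt{\log(2N)+\min\{M,\log\chi\}}.$$

The proof is given in Appendix B.

**Remark 4.** For $\delta\le1/2$, the instances of Theorem 2 satisfy every hypothesis of (ii) except the factor 2 in the condition on $\lambda$. Some margin over the noise is therefore necessary for a subexponential bound.

**Remark 5.** In the limiting case $\alpha_1=0$, CAPPA moves at speed at least $\kappa_1$ until it settles. By (i), it then solves every instance within time $CN3^{N/2}R/\kappa_1$, regardless of $\lambda$ and of conditioning. Theorem 2 shows that the exponential dependence on $N$ cannot be removed.

## IV. Conclusion and Future Work

The worst-case length of a CAPPA trajectory is $2^{\Theta(N)}$ times its initial error. RIP and sparsity do not prevent this, but adding a margin in $\lambda$ does.

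Like the examples of [10], ours concern the dependence on dimension for real data. By (4), they involve doubly exponentially separated time scales, and the constant $c$ is extremely small. For this reason we report no simulations. It remains to find the base of the exponential, which is at most $\sqrt3$, and the exact dependence of the length on the margin in $\lambda$.

## Appendix A. Proof of Theorem 1

We double the length recursively by inserting small copies of a polygon into a fixed staircase. The difficulty is to spend only a constant amount of nonnegative rank per doubling. To do so, we split the matrix in (6) using an auxiliary matrix $G$ whose ordinary rank stays bounded. The update of $G$ is modeled on the Heisenberg group law and was suggested by the fractal vertical curves of [14]. Notation in this appendix is local.

### A. The inductive statement

Fix $\sigma=10^{-3}$ and $B=8\sigma^{-4}$. Consider a polygon with vertices $v_j=(t_j,u_j)$, where $0=t_0<\dots<t_K=1$ and $u_0=u_K=0$. Step $k$ joins vertices $k-1$ and $k$ and has slope $g_k=(u_k-u_{k-1})/(t_k-t_{k-1})$.

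Attach numbers $\zeta_j,c_j,\tau_k$ and vectors $w_j,\rho_k\in\mathbb R^B$, and define

$$\Gamma(k,j)=t_j-t_k+\langle g_k,u_j-u_k\rangle,\qquad G(k,j)=\zeta_j-\zeta_k+\langle\rho_k,w_j-w_k\rangle,$$

$$S=\Gamma-G,\qquad T(k,j)=G(k,j)+\tau_k(c_j-c_k).$$

We call these data a *track of size $m$* if:

- **(T1)** $\zeta_0=0$, $\zeta_K=1$, and $0<\zeta_j\le t_j$ for $j\ge1$.
- **(T2)** $\|u_j\|$, $|\langle g_k,u_j\rangle|$ and $\|w_j\|_\infty$ are at most 2, while $\rho_k\ge0$ and $1\le\|\rho_k\|_1\le2$.
- **(T3)** $\tau_k>0$ and $c_{k-1}\ge100c_k>0$.
- **(T4)** $S$ and $T$ have nonnegative rank at most $m$ and vanish at $j=k-1$.

Conditions (T1) and (T2) imply $|G|\le9$ and $|S|\le14$. Then (T3) and $T(k,k-1)=0$ imply $\tau_kc_k\le1$.

The unit segment is a track of size zero: take $K=1$, $\zeta_j=t_j$, $w_j=0$, $\rho_1=e_1$, $(c_0,c_1)=(100,1)$ and $\tau_1=1/99$.

We show that *a track of size $m$ yields a track of size $m+B^3$, at least twice as long, in at most $B$ more dimensions*. This proves the theorem. Indeed, after $n$ rounds, $S+T=\Gamma+\tau_k(c_j-c_k)$ has nonnegative rank at most $2nB^3$ and vanishes at $j=k-1,k$. Dividing row $k$ by $\tau_k$ gives (6) with $h_k=\tau_k(t_k-t_{k-1})$. Padding with zeros gives $D+m=C_1n$.

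### B. The new polygon

In $\mathbb R^B$, put $E_d=(e_d+e_{d+1})/(2\sqrt B)$, with indices modulo $B$. Let $V:[0,B]\to\mathbb R^B$ satisfy $V(0)=0$ and have derivative $E_d$ on $(d-1,d)$. Then

$$\|V(\theta)\|\le\|V(B)\|=1,\qquad\langle V(\theta),V(B)\rangle=\theta/B.$$

The function $\phi_d(\theta)=B\langle E_d,V(\theta)\rangle$ is nondecreasing from 0 to 1. Its slope is $1/2$ on $[d-1,d]$, $1/4$ on the two cyclically adjacent unit intervals, and zero elsewhere.

The new vertices are the *corners* $(V(d),0)$, $0\le d\le B$, together with a *copy* of the old polygon for each integer $d\in(B/2,B]$:

$$\Big(V\big(d-\tfrac12+2\sigma^2t_j\big),\ \sigma^2\sqrt{2/B}\;u_j\Big),\qquad0\le j\le K.$$

Index the new vertices by $J$, in increasing order of the argument $\theta_J$ of $V$. Take $(V(B),0)$ as the new axis, so that $t'_J=\theta_J/B$. Each copy is similar to the old polygon with ratio $\sigma^2\sqrt{2/B}$. The length is therefore multiplied by at least $\sigma^2\sqrt{B/2}=2$.

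Define the *site* $\hat J$ to be $d$ for corner $d$ and $d-\frac12$ for vertices of copy $d$. Steps outside the copies are called *plain*. Bars denote data inherited from the old track. They are zero at corners and on plain steps, except that $\bar c=1$ at corners.

Throughout, step $I$ joins vertices $I-1$ and $I$ and lies over $[d-1,d]$. Direct computation gives $\Gamma'(I,J)=\gamma_I(J)-\gamma_I(I)$, where

$$\gamma_I(J):=t'_J+\langle g'_I,u'_J\rangle=\phi_d(\theta_J)+\sigma^2\langle\bar g_I,\bar u_J\rangle.\tag{9}$$

### C. The new labels

Let $Z(J)=t'_J$ at corners and $Z(J)=1/8$ on copies. For $1\le i\le B$, put

$$\psi_i(J)=\phi_i(\hat J)-\tfrac1{16}\mathbb 1\{\hat J\notin[i-1,i]\},\qquad W_i(J)=\psi_i(J)-Z(J).$$

These depend only on the site, and $\|W(J)\|_\infty\le17/16$. Let $w_J^\circ$ be the $i$th entry of $\bar w_J$ if $J$ lies in copy $i$, and zero at corners. Define

$$\rho'_I=e_d+\sigma\bar\rho_I,\qquad w'_J=W(J)+\sigma\bar w_J,\qquad\zeta'_J=Z(J)+\sigma^2\bar\zeta_J-\sigma w_J^\circ.$$

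At corners $\zeta'=t'$. On copies, $|\zeta'-1/8|\le3\sigma$ and $t'\ge1/2$. This proves (T1). Condition (T2) follows from these formulas, from (9), and from $\|u'_J\|\le\|v'_J\|\le2$.

We have $G'(I,J)=\chi_I(J)-\chi_I(I)$, where

$$\chi_I(J)=\psi_d(J)+\sigma^2\big(\bar\zeta_J+\langle\bar\rho_I,\bar w_J\rangle\big)+\sigma(\bar w_{J,d}-w^\circ_J)+\sigma\langle\bar\rho_I,W(J)\rangle.\tag{10}$$

In particular,

$$|\gamma_I(J)-\phi_d(\hat J)|\le\sigma,\qquad|\chi_I(J)-\psi_d(J)|\le7\sigma.\tag{11}$$

If step $I$ and vertex $J$ belong to the same copy, (9) and (10) give $\Gamma'=\sigma^2\Gamma$ and $G'=\sigma^2G$ exactly.

There are at most $3B$ plain rows and corner columns in total. Once they are shown to be nonnegative, they contribute at most $3B$ to a nonnegative rank. The other entries form $(B/2)^2$ blocks $(d,i)$, with rows from copy $d$ and columns from copy $i$.

### D. The matrix $S'$

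If $\hat J\notin[d-1,d]$, then (11) gives $S'(I,J)\ge\frac1{16}-16\sigma>\frac1{25}$. Otherwise,

$$(\gamma_I-\chi_I)(J)=\sigma^2\big(\bar t_J-\bar\zeta_J+\langle\bar g_I,\bar u_J\rangle-\langle\bar\rho_I,\bar w_J\rangle\big)-\sigma\langle\bar\rho_I,W(J)\rangle,$$

and there are three cases.

1. If $I$ is plain, this equals $\sigma^2(\bar t_J-\bar\zeta_J)\ge0$ and vanishes at both ends of the step.
2. If $I$ and $J$ belong to copy $d$, then $S'=\sigma^2S$.
3. If $I$ belongs to copy $d$ and $J$ is an adjacent corner, every entry of $W(I)-W(J)$ is at least $-\frac14-\frac1{16}+\frac12-\frac18=\frac1{16}$. By (T2), $S'(I,J)\ge\sigma/16-7\sigma^2>0$.

Thus $S'\ge0$ and $S'(I,I-1)=0$.

Now subtract $\sigma^2S$ from every block. The subtracted matrix has nonnegative rank at most $m$, and the diagonal blocks become zero. The other blocks remain nonnegative, because $14\sigma^2<1/25$. In each of them the bilinear terms cancel, leaving a function of the row plus a function of the column. A nonnegative matrix of this form has nonnegative rank at most two. Hence $S'$ has nonnegative rank at most $m+B^2/2+3B\le m+B^3$.

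### E. The matrix $T'$

For a large number $\Omega$, set

$$c'_J=\Omega^{-2\hat J}\bar c_J,\qquad\tau'_I=\frac{-G'(I,I-1)}{c'_{I-1}-c'_I}.$$

Since $G'(I,I-1)=\Gamma'(I,I-1)<0$, condition (T3) holds for large $\Omega$, and $T'(I,I-1)=0$. If $I$ is a copy of step $k$, then $\tau'_I=\sigma^2\Omega^{2\hat I}\tau_k$.

When $\hat J>\hat I$, the slopes of $\phi_d$ give $\psi_d(J)-\psi_d(I)\ge1/16$. By (11),

$$G'(I,J)\ge\tfrac1{16}-14\sigma>\tfrac1{25}\qquad\text{if }\hat J>\hat I.\tag{12}$$

*Plain rows.* For $J>I$, either (12) applies, or $I$ is the first vertex of the copy containing $J$ and $G'(I,J)=\sigma^2\bar\zeta_J>0$. Since $\tau'_Ic'_I\to0$ as $\Omega\to\infty$, we get $T'(I,J)>0$ for large $\Omega$. For $J<I-1$, note that $-G'(I,I-1)=(\theta_I-\theta_{I-1})/2\ge1/5$. By (T3), $\tau'_I(c'_J-c'_I)\ge20$, which exceeds $|G'|$.

*Copy rows and corner columns.* At a later corner, $T'\ge\frac1{25}-\sigma^2>0$. At an earlier corner, $T'\to\infty$ as $\Omega\to\infty$.

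*Blocks.* Subtract $\sigma^2\Omega^{d-i}T$ from block $(d,i)$. The subtracted matrix has nonnegative rank at most $m$, because $\Omega^{d-i}$ is a row factor times a column factor. The diagonal blocks become zero. The remainder in any other block is

$$G'(I,J)-\sigma^2\tau_kc_k+\sigma^2\Omega^{2(d-i)}\tau_kc_j-\sigma^2\Omega^{d-i}T(k,j).\tag{13}$$

By (10), each row of (13) is an affine function of $(\zeta_j,w_j,c_j)$, which lies in the box

$$[0,1]\times[-2,2]^B\times[c_K,c_0].$$

For large $\Omega$, this function is positive on the whole box. If $i<d$, the third term dominates. If $i>d$, the last two terms tend to zero uniformly, while the first two sum to at least $\frac1{25}-\sigma^2$. Here (12) remains valid, since its proof used only the bounds on $\zeta_j,w_j$ that define the box.

An affine function that is nonnegative on a box is a nonnegative combination of the slack functions of its facets. Each remainder therefore has nonnegative rank at most $2B+4$. Altogether, $T'$ has nonnegative rank at most

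$$m+(B/2)^2(2B+4)+3B\le m+B^3.$$

This proves (T4) and completes the induction. ∎

## Appendix B. Proof of Theorem 3

### A. The general bound

For $\varsigma\in\{-1,0,1\}^N$ with support $S$, let $\mathcal T_\varsigma=\{t:\operatorname{sign}z(x(t))=\varsigma\}$. On this set define

$$\tilde r_S=\eta\Phi_S^\intercal(\Phi_Sx_S-y)+\eta\lambda\varsigma_S,\qquad\tilde r_{S^c}=0.$$

Almost everywhere on $\mathcal T_\varsigma$ we have $\dot z_{S^c}=0$, and so $x_{S^c}=r_{S^c}=-\dot r_{S^c}$. By (1), $\|r-\tilde r\|\le C\min\{\|r\|,\|\dot r\|\}$ almost everywhere, and the bound by $C\|r\|$ holds everywhere. Lemma 1 gives

$$\int\|r-\tilde r\|\le CR,\qquad t\|\tilde r\|\le CR,\qquad\int\eta t^2\|\Phi\tilde r\|^2\le CR^2.\tag{14}$$

For each $\varsigma$, choose an orthonormal eigenbasis of $\eta\Phi_S^\intercal\Phi_S$. Index all pairs of a pattern and a basis vector by $i$. There are at most $L=N3^N$ of them. Denote the vector by $u_i$ and its eigenvalue by $\mu_i$. Let $f_i=\langle u_i,\tilde r_S\rangle$ on the corresponding $\mathcal T_\varsigma$, and $f_i=0$ elsewhere. On that set, $f_i$ equals $\mu_i\langle u_i,x_S\rangle$ plus a constant.

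With the convention $1/0=\infty$, the Cauchy–Schwarz inequality and (14) give

$$\sum_i\int_{1/\mu_i}^\infty|f_i|\le\sum_i\Big(\int\mu_it^2f_i^2\Big)^{1/2}\le CR\sqrt L.$$

Fix a horizon $T$. Let $t_i$ be the supremum of $\mathcal T_\varsigma\cap[0,\min\{T,1/\mu_i\}]$, and consider only indices with $t_i>0$. Comparing with times in this set that approach $t_i$, we obtain

$$|f_i(t)|\le CR/t_i+C\mu_iR\le CR/t_i\qquad(t\le t_i).$$

Hence $\sum_i\int_0^{t_i/L}|f_i|\le CR$. Together with (14), these bounds show that the length traveled in $[0,T]$ outside $\mathcal W=\bigcup_i[t_i/L,t_i]$ is at most $CR\sqrt L$. By (4), the length traveled in $\mathcal W$ is at most $CR\sqrt{L\log L}$. Letting $T\to\infty$ proves (i).

### B. The bound with a margin

We begin with the standard error estimate of [15]. Let $S=\operatorname{supp}x^\natural$, $d=x^*-x^\natural$, and $p=(\Phi^\intercal\epsilon-Qd)/\lambda\in\partial\|x^*\|_1$. Then

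$$\|\Phi d\|^2=\langle\Phi^\intercal\epsilon-\lambda p,d\rangle\le\tfrac\lambda2\big(3\|d_S\|_1-\|d_{S^c}\|_1\big).$$

Split $d_{S^c}$ into blocks of size $399s$ in decreasing order of magnitude. The norms of all blocks but the first sum to at most $\|d_{S^c}\|_1/\sqrt{399s}\le3\|d_S\|/\sqrt{399}$. RIP gives

$$\|\Phi d\|\ge\big(\sqrt{1/2}-3\sqrt{3/798}\big)\|d_S\|\ge\tfrac12\|d_S\|,$$

and therefore $\|\Phi d\|\le3\lambda\sqrt s$.

Each index in $\Lambda=\{i:|p_i|>3/4\}$ satisfies $|(Qd)_i|>\lambda/4$. If there were $400s$ such indices, RIP would give $25\lambda^2s\le\frac32\|\Phi d\|^2\le\frac{27}2\lambda^2s$. So $|\Lambda|<400s$.

For any $x$, put $h=x-x^*$ and $\Delta=P(x)-P(x^*)$. Since $x^*$ is supported in $\Lambda$,

$$\Delta=\tfrac12\|\Phi h\|^2+\lambda(\|x\|_1-\langle p,x\rangle)\ge\tfrac12\|\Phi h\|^2+\tfrac\lambda4\|h_{\Lambda^c}\|_1.$$

Applying RIP to $h_\Lambda$ and to single columns yields

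$$\|h\|\le\sqrt2\|\Phi h\|+(1+\sqrt3)\|h_{\Lambda^c}\|_1\le2\sqrt\Delta+11\Delta/\lambda.$$

We apply this at $z(x(t))$ and use (2):

$$\|x(t)-x^*\|\le C\Big(\frac Rt+\frac R{\sqrt{\eta t}}+\frac{R^2}{\eta\lambda t}\Big).$$

Put $t_0=R/(\eta\lambda N)$. Since $\|\Phi\|^2\le3N/2$, we have $1/\eta\le CN$. The error is therefore at most $R/2$ at a time $t_1=CN(1+t_0)$. By (2) and (4), the length on $[t_0,t_1]$ is at most $CR\sqrt{\log(2N)}$.

On $[0,t_0]$, relation (1) gives $\dot h=-\eta Qh+b(t)$ with $\|b\|_\infty\le2\eta\lambda$. Split $h$ into its free and forced responses. In an eigenbasis of $Q$, each coordinate of the forced response has variation at most $2\int|b_i|$. This response therefore has length at most $4\eta\lambda Nt_0=4R$.

The free response moves in the row space of $\Phi$. By [7], the gradient flow of a positive definite quadratic in dimension $k$, with condition number $\kappa$, has length at most an absolute constant times $\sqrt{\min\{k,1+\log\kappa\}}$ times its initial error. Here $k\le M$ and $\kappa=\chi^2$.

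The bound in (ii) thus holds on $[0,t_1]$. Restarting at $t_1$ and summing a geometric series completes the proof. ∎
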